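\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prof}{\mathcal{P}}
\newcommand{\pS}{\mathcal{P}_{\text{Static}}}
\newcommand{\pC}{\mathcal{P}_{\text{Cal}}}
\newcommand{\pI}{\mathcal{P}_{\text{I/O}}}
\newcommand{\pD}{\mathcal{P}_{\text{Down}}}
\newcommand{\Ez}{\mathcal{E}_0}
\newcommand{\algoT}{\textsc{AlgoT}\xspace}
\newcommand{\algoE}{\textsc{AlgoE}\xspace}
\newcommand{\algoU}{\textsc{AlgoU}\xspace}
\newcommand{\algoC}{\textsc{AlgoC}\xspace}

\title{One Checkpointing Strategy for Both Time and Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far execution time and energy can conflict for a long-running application protected by coordinated, possibly non-blocking, checkpoints. Let $C$ and $R$ be the checkpoint and recovery times. For Exponential failures and $R\ge C$, one period, chosen without knowing any power parameter, is within a factor $1.2688\ldots$ of the optimal time and of the optimal energy for all values of these parameters. This constant is tight. If, in addition, checkpoints are blocking, the powers are known, and I/O draws $\rho\ge1$ times the power of computing, an explicit period is within $(\ln\rho)^2$ percent of both optima. We then allow an arbitrary known failure process, and all powers for which I/O is at least as expensive as computing. In the worst case, the best simultaneous factor lies between $1+\frac15\sqrt{C/R}$ and $1+\sqrt{C/R}$, and it is at most $1.7$ when $R\ge C$.
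\end{abstract}

\section{Introduction}
\label{sec.intro}

Large parallel applications survive failures by saving their state from time to time and by rolling back to the last saved state. The formulas of Young~\cite{young} and Daly~\cite{daly} tell how often to do so in order to finish early. Energy calls for a different answer, because writing a checkpoint and computing do not draw the same power. Building on Meneses, Sarood and Kal\'e~\cite{meneses}, Aupy, Benoit, H\'erault, Robert and Dongarra~\cite{aupy} derived a time-optimal strategy \algoT and an energy-optimal strategy \algoE in a model with non-blocking checkpoints and four power parameters. In their scenarios, the two strategies differ by up to $30\%$ in energy and $12\%$ in time.

Other studies compute or measure this trade-off for given parameters. Gelenbe et al.~\cite{gelenbe20,gelenbe21} minimize a weighted sum of time and energy by means of the Lambert function. Arunagiri, Daly and Teller~\cite{arunagiri} compare the periods that minimize the execution time and the number of I/O operations. El-Sayed and Schroeder~\cite{elsayed} evaluate the time, energy and I/O costs of several policies on failure traces. Balaprakash et al.~\cite{balaprakash} and Dauwe et al.~\cite{dauwe} treat multilevel checkpointing. Some of these studies find a large trade-off, and others a small one.

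How large can it be? More precisely, is there always \emph{one} strategy that is close to optimal for both objectives, and must we know the power parameters to find it? We are not aware of earlier work on this question. A positive answer is not obvious. Let $\rho$ be the ratio of the power drawn during I/O to the power drawn while computing. For blocking checkpoints, first-order formulas place the two optimal periods a factor $\sqrt\rho$ apart, and the energy ratio of \algoT over \algoE is indeed unbounded as $\rho$ grows.

We show that the conflict is nevertheless bounded independently of $\rho$. The reason is that every failure forces a recovery, and a recovery is itself I/O. However expensive I/O may be, a few checkpoints per failure are then affordable, and a few well-placed checkpoints per failure save most of the work that can be saved. With $C$ and $R$ the checkpoint and recovery times, and $\mu$ the Mean Time Between Failures (MTBF), our contributions are the following:
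\begin{itemize}
\item For Exponential failures and $R\ge C$, checkpointing after every $\mu\ln\frac{e}{e-1}\approx0.46\mu$ units of work (or back to back, if that is too frequent) is within a factor $1.2688\ldots$ of optimal for time and for energy, whatever the powers. For blocking checkpoints with $R=C$, no strategy has a better guarantee (Theorem~\ref{th.universal}).
\item For Exponential failures, $R\ge C$ and known powers with $\rho\ge1$, we give a compromise period in closed form. For blocking checkpoints, it is the best compromise, and it is within $(\ln\rho)^2$ percent of both optima. A similar bound holds with partial overlap (Theorem~\ref{th.known}).
\item For an arbitrary known failure process, and all powers with $\rho\ge1$ at once, the best simultaneous factor is at most $1+\sqrt{C/R}$, and at most $1.7$ if $R\ge C$. The term $\sqrt{C/R}$ is tight up to a factor $5$. With free recoveries and blocking checkpoints, the worst case for a given $\rho$ is exactly $(1+\sqrt\rho)/2$ (Theorems~\ref{th.general} and~\ref{th.lower}).
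\end{itemize}
All these factors concern total time and total energy. They hold against all strategies, periodic or not, and involve no first-order approximation.

Guarantees for two objectives at once are classical in machine scheduling, where Stein and Wein~\cite{stein} obtain them by combining two optimal schedules. Our construction for arbitrary failures follows this general plan. It also borrows the skipping of checkpoints from cooperative checkpointing~\cite{oliner}, the constant failure probability per interval from inspection policies~\cite{munford}, and the randomly shifted geometric grid from approximation algorithms~\cite{goemans}.

\section{Model}
\label{sec.model}

We keep the parameters of~\cite{aupy}. Because we compare arbitrary strategies under arbitrary failure laws, we account for their costs exactly.

\subsection{Checkpointing}

The failures cut the execution into \emph{epochs}. An epoch consists of a failure-free downtime $D\ge0$, followed by an up-time $X$ that ends with the next failure. Dates are measured from the beginning of the up-time. The application first recovers during $R\ge0$ time units, and then computes and checkpoints without ever idling. A checkpoint lasts $C>0$. Work progresses at rate $\omega\in[0,1]$ during a checkpoint, and at rate $1$ otherwise; checkpoints are \emph{blocking} if $\omega=0$. We let $a=(1-\omega)C$. A checkpoint saves the work done before its start, provided that it ends no later than $X$. Failures may interrupt recoveries and checkpoints.

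A \emph{schedule} is a finite or infinite sequence of \emph{chunks} of work $w_1,w_2,\ldots\ge\omega C$. Its $k$-th checkpoint saves the first $k$ chunks, and ends at date
\[
t_k=R+\omega C+\sum_{j\le k}(w_j+a).
\]
For $k\ge2$, the constraint $w_k\ge\omega C$ says that checkpoints do not overlap each other. For $k=1$, it corresponds to the $\omega C$ units of work that are redone after each recovery in~\cite{aupy}. The \emph{periodic} schedule with chunk $w$ has $w_k=w$ for all $k\ge1$, and its period is $T=w+a$.

Let $Z$ be the information available at the start of an epoch, such as the past failures or the ages of the processors. A \emph{failure process} is specified by the law of $(Z,X)$, which is arbitrary subject to $\mu=\Ex[X]<\infty$. This law is known and does not depend on our decisions. Nothing is learned during an epoch, except that it has not yet ended. A \emph{strategy} $S$ chooses the schedule from $Z$ and from independent random bits. Failures are \emph{Exponential} if $X$ is exponentially distributed and independent of $Z$. We need three expectations per epoch:
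\begin{itemize}
\item $U(S)=\Ex\big[\sum_k w_k\mathbf 1_{\{t_k\le X\}}\big]$, the work that is saved;
\item $I(S)$, the time spent checkpointing, including any interrupted checkpoint;
\item $\theta=\Ex[\min(X,R)]$, the time spent recovering, which does not depend on $S$.
\end{itemize}
We assume that $U(S)>0$ for some $S$.

\subsection{Energy}

A \emph{power profile} is a nonnegative vector $\prof=(\pS,\pC,\pI,\pD)$. The static power $\pS$ is always paid. We add $\pC$ per unit of work performed, $\pI$ during checkpoints and recoveries, and $\pD$ during downtimes. The ratio used in the introduction is
\[
\rho=\frac{\pS+\pI}{\pS+\pC}.
\]
The expected work performed in an epoch is $\mu-\theta-(1-\omega)I(S)$. The expected energy per epoch is therefore $\Ez+B\,I(S)$, where
\[
\Ez=(\mu+D)\pS+(\mu-\theta)\pC+\theta\,\pI+D\,\pD,
\qquad B=\pI-(1-\omega)\pC .
\]
We only consider profiles with $\Ez>0$. The \emph{cost} of $S$ is its energy per unit of saved work,
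\begin{equation}
\label{eq.cost}
\frac{\Ez+B\,I(S)}{U(S)}.
\end{equation}
Execution time is the cost for the profile $(1,0,0,0)$. Likewise, CPU time corresponds to $(0,1,0,0)$, and I/O time to $(0,0,1,0)$.

If the epochs are i.i.d., or stationary and ergodic, then~\eqref{eq.cost} is the long-run energy per unit of work of the application. For any other sequence of epochs, one can take for $(Z,X)$ an epoch drawn uniformly among the first $n$. Then~\eqref{eq.cost} is the expected energy of these $n$ epochs divided by their expected saved work.

The \emph{ratio} of $S$ for a profile is its cost divided by the infimum of the costs of all strategies. The \emph{price} of a set of profiles is the infimum of the numbers $K$ such that a single strategy has ratio at most $K$ for every profile in the set.

\section{Exponential failures}
\label{sec.exp}

In this section, failures are Exponential and $R>0$. In the computations, we choose the time unit so that $\mu=1$. We first reduce all profiles to a one-parameter family of objectives, and then compute the best compromise within this family.

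\subsection{Execution time and energy consumption}

Let $c=1-e^{-C}$ and $q_T=1-e^{-a}$. By concavity,
\begin{equation}
\label{eq.conc}
(1-\omega)c\le q_T\le c .
\end{equation}
For a schedule, let $n_k=\exp(-(w_1+\dots+w_k)-(k-1)a)$. This is the probability that checkpoint $k$ starts, given that the recovery completes. A checkpoint that has started completes with probability $e^{-C}$, and its expected duration is $c$. Hence
\[
U(S)=e^{-R-C}\,\Ex\Big[\sum_k n_kw_k\Big],\qquad I(S)=e^{-R}c\;\Ex\Big[\sum_kn_k\Big].
\]
Up to a positive factor that does not depend on $S$, the cost~\eqref{eq.cost} is thus
\begin{equation}
\label{eq.F}
F_q(S)=\frac{1+(q-q_T)\,\Ex[\sum_kn_k]}{\Ex[\sum_kn_kw_k]},
\qquad\text{where}\quad q=q_T+\frac{Bc}{A}\quad\text{and}\quad A=e^R\Ez .
\end{equation}
We call $q$ the \emph{index} of the profile. Execution time has index $q_T$. We have
\begin{equation}
\label{eq.A}
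A\ge e^R\,\pS+\pC+(e^R-1)\pI ,
\end{equation}
so that $-(1-\omega)\le B/A\le1/(e^R-1)$. Together with~\eqref{eq.conc}, this gives
\begin{equation}
\label{eq.range}
0\le q\le q_{\max}=\frac{1-e^{-C}}{1-e^{-R}} .
\end{equation}
When $\omega=0$, CPU time has index $0$ and I/O time has index $q_{\max}$.

The next lemma is the familiar optimality of periodic checkpointing for Exponential failures (see~\cite{bougeret} for execution time), in the form that we need.

\begin{lemma}
\label{lem.periodic}
Let $q\ge0$, and let $f_q(x)=(e^x-1+q)/x$ for $x>0$. The periodic schedule with chunk $x$ has $F_q=f_q(x)$, and every strategy has $F_q\ge\inf\{f_q(x):x>0,\ x\ge\omega C\}$.
\end{lemma}

\begin{proof}
With $n_0=e^a$, we have $n_k(e^{w_k}-1+q_T)=e^{-a}(n_{k-1}-n_k)$ for $k\ge1$. These terms sum to at most $1$, and to exactly $1$ for an infinite schedule. Therefore
\[
1+(q-q_T)\sum_{k\ge1}n_k\ \ge\ \sum_{k\ge1}n_k(e^{w_k}-1+q),
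\]
with equality for infinite schedules. The $k$-th term on the right equals $n_kw_kf_q(w_k)$ if $w_k>0$, and is nonnegative otherwise. Taking expectations gives both claims.
\end{proof}

Define the increasing function
\[
Q(x)=1-(1-x)e^x=x^2\int_0^1ve^{xv}\,dv\qquad(x\ge0),
\]
and let $x(q)$ be its inverse. The integral is convex in $x$, and it equals $\frac12$ at $0$ and $1$ at $1$. Hence $x(0)=0$, $x(1)=1$, and
\begin{equation}
\label{eq.Q}
Q(x)\le\tfrac12x^2(1+x)\qquad\text{for }0\le x\le1 .
\end{equation}
Since $f_q'(x)=(Q(x)-q)/x^2$, the function $f_q$ decreases up to $x(q)$ and increases afterwards. Substituting $q=Q(x(q))$, we get
\begin{equation}
\label{eq.ratio}
\inf_{x>0}f_q(x)=e^{x(q)},\qquad \frac{f_q(x)}{e^{x(q)}}=\frac{e^{x-x(q)}-1+x(q)}{x}.
\end{equation}
The value $x(q)$ can be written with the Lambert function, as in~\cite{daly,bougeret,gelenbe20}. For a profile of index $q_E$, we let $x_T=x(q_T)$ and $x_E=x(q_E)$. The exact versions of \algoT and \algoE use the chunks $\max(x_T,\omega C)$ and $\max(x_E,\omega C)$.

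\subsection{Best compromise}

The best compromise between two indices has a simple description: the probability of surviving its chunk is the logarithmic mean of the probabilities of surviving the two optimal chunks.

\begin{lemma}
\label{lem.compromise}
Let $0\le q_1<q_2$ and $x_i=x(q_i)$. Define $\hat x\in(x_1,x_2)$ and $K=K(x_1,x_2)\ge1$ by
\begin{equation}
\label{eq.xhat}
e^{-\hat x}=\frac{e^{-x_1}-e^{-x_2}}{x_2-x_1},\qquad K=\frac{e^{\hat x-x_1}-1+x_1}{\hat x}.
\end{equation}
The periodic schedule with chunk $\max(\hat x,\omega C)$ has ratio at most $K$ for every index $q\in[q_1,q_2]$. If $\omega C\le x_1$, every strategy has ratio at least $K$ for $q_1$ or for $q_2$.
\end{lemma}

\begin{proof}
The definition of $\hat x$ says that $e^{\hat x-x_1}+x_1=e^{\hat x-x_2}+x_2$. By~\eqref{eq.ratio}, $f_{q_i}(\hat x)=Ke^{x_i}$ for $i=1,2$. Let $q=\lambda q_1+(1-\lambda)q_2$ with $\lambda\in[0,1]$. Since $f_q=\lambda f_{q_1}+(1-\lambda)f_{q_2}$,
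\begin{equation}
\label{eq.affine}
f_q(\hat x)=K\big(\lambda e^{x_1}+(1-\lambda)e^{x_2}\big)\le K\inf_{x>0} f_q(x).
\end{equation}
With Lemma~\ref{lem.periodic}, this proves the upper bound when $\hat x\ge\omega C$. Now let $\hat x<\omega C$. If $x(q)\le\omega C$, the chunk $\omega C$ is optimal. Otherwise $f_q(\omega C)\le f_q(\hat x)$, and~\eqref{eq.affine} applies again.

For the lower bound, choose $\lambda$ so that $q=Q(\hat x)$. Then $\hat x$ minimizes $f_q$. By Lemma~\ref{lem.periodic}, every strategy satisfies
\[
\lambda F_{q_1}(S)+(1-\lambda)F_{q_2}(S)=F_q(S)\ge f_q(\hat x)=\lambda Ke^{x_1}+(1-\lambda)Ke^{x_2}.
\]
Hence $F_{q_i}(S)\ge Ke^{x_i}$ for some $i$. As $\omega C\le x_1$, the infimum of $F_{q_i}$ is $e^{x_i}$.
\end{proof}

When $x_1=0$, Equation~\eqref{eq.xhat} becomes
\begin{equation}
\label{eq.K0}
K(0,z)=\frac{e^{\hat x}-1}{\hat x},\qquad\text{where}\quad e^{\hat x}=\frac{z}{1-e^{-z}} .
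\end{equation}

\subsection{Unknown powers}

Let \algoU (for \emph{universal}) be the periodic strategy with chunk $\max\big(\mu\ln\frac e{e-1},\ \omega C\big)$.

\begin{theorem}
\label{th.universal}
For Exponential failures and $R\ge C$, \algoU has ratio at most
\[
K^*=\frac{1}{(e-1)\ln\frac{e}{e-1}}=1.2688\ldots
\]
for every power profile, including execution time. If $\omega=0$ and $R=C$, the price of the set of all profiles is exactly $K^*$, for all values of $\mu$, $C$ and $D$. In this case, the price of execution time and I/O time alone tends to $K^*$ as $C/\mu\to0$.
\end{theorem}

\begin{proof}
By~\eqref{eq.range}, all indices lie in $[0,1]$. We apply Lemma~\ref{lem.compromise} with $q_1=x_1=0$ and $q_2=x_2=1$. By~\eqref{eq.K0}, $\hat x=\ln\frac e{e-1}$ and $K=K^*$. If $\omega=0$ and $R=C$, the indices $0$ and $1$ are those of CPU time and I/O time, so the lower bound of the lemma applies. Finally, execution time and I/O time have price $K(x_T,1)$, and $x_T\to0$ as $C/\mu\to0$.
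\end{proof}

The two strategies of~\cite{aupy} behave very differently in this respect. If $R\ge C$ and $B\ge0$, then $x_T\le x_E\le1$. Either \algoE coincides with \algoT, or its time ratio is at most $(e^{x_E}-1)/x_E\le e-1$ by~\eqref{eq.ratio}. In contrast, for $\omega=0$ and $R=C$, the ratio of \algoT for I/O time is $e^{x_T-1}/x_T$, which is unbounded as $C/\mu\to0$.

\subsection{Known powers}

When the profile is known, let \algoC (for \emph{compromise}) be the periodic strategy of Lemma~\ref{lem.compromise} for the two indices $q_T$ and $q_E$. If they are equal, \algoC is \algoT.

\begin{theorem}
\label{th.known}
Assume Exponential failures, $R\ge C$ and $\omega<1$. Consider a profile with $\pS+\pC>0$ and
\[
\rho_\omega=\frac{\pS+\pI/(1-\omega)}{\pS+\pC}\ge1
\]
(for blocking checkpoints, $\rho_\omega=\rho$). Then \algoC has ratio at most
\[
1+\frac{(\ln\rho_\omega)^2}{100}
\]
for both time and energy. If $\omega C\le\mu x_T$, which always holds for blocking checkpoints, \algoC minimizes the larger of the two ratios among all strategies.
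\end{theorem}

\begin{proof}
We have $\rho_\omega-1=B/\big((1-\omega)(\pS+\pC)\big)$. If $B=0$, the two indices coincide, so we assume $B>0$. The last claim is part of Lemma~\ref{lem.compromise}. We bound $K=K(x_T,x_E)$ in three steps.

\emph{Distance between the indices.} Let $y=(1-\omega)c$. As $R\ge C$, Inequality~\eqref{eq.A} gives $A\ge e^C(\pS+c\,\pI)+\pC$. Since $1-q_T=e^{-a}\ge e^{-C}$,
\[
A(1-q_E)=A(1-q_T)-Bc\ \ge\ \pS+(1-q_T+y)\pC\ \ge\ \frac y{q_T}(\pS+\pC).
\]
The last step uses $y\le q_T$ and $(1-q_T)(1-y/q_T)\ge0$. Hence $0<q_T<q_E<1$, and
\begin{equation}
\label{eq.odds}
\frac{q_E/(1-q_E)}{q_T/(1-q_T)}=1+\frac{Bc}{q_TA(1-q_E)}\le1+\frac{Bc}{y(\pS+\pC)}=\rho_\omega .
\end{equation}

\emph{Distance between the chunks.} Let $\Lambda(x)=\ln\frac{Q(x)}{1-Q(x)}$ on $(0,1)$. Then $\Lambda'(x)=\frac{x}{(1-x)Q(x)}$. By~\eqref{eq.Q},
\[
2\sqrt x\,\Lambda'(x)\ge\frac4{\sqrt x\,(1-x^2)}\ge5^{5/4},
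\]
because $\sqrt x\,(1-x^2)$ is largest at $x^2=1/5$. Inequality~\eqref{eq.odds} reads $\Lambda(x_E)-\Lambda(x_T)\le\ln\rho_\omega$, so
\begin{equation}
\label{eq.sqrt}
\sqrt{x_E}-\sqrt{x_T}\le5^{-5/4}\ln\rho_\omega .
\end{equation}

\emph{Ratio of the compromise.} Let $m=(x_E+x_T)/2$, $t=(x_E-x_T)/2$ and $d=\hat x-x_T$. By~\eqref{eq.xhat}, $e^d=te^t/\sinh t=t+t\coth t$. The standard inequalities $t\coth t\le1+t^2/3$ and $\ln(\sinh t/t)\le t^2/6$ give
\[
(K-1)\,\hat x=e^d-1-d=t\coth t-1+\ln\frac{\sinh t}t\le\frac{t^2}2 .
\]
Since $t\le m$ and $t\le\frac12$, we also have $\hat x=m-\ln(\sinh t/t)\ge m-t^2/6\ge\frac{11}{12}m$. Finally, $t^2\le m(\sqrt{x_E}-\sqrt{x_T})^2$, because $(\sqrt{x_E}+\sqrt{x_T})^2\le4m$. With~\eqref{eq.sqrt}, we obtain
\[
K-1\le\frac6{11}\big(\sqrt{x_E}-\sqrt{x_T}\big)^2\le\frac{6\,(\ln\rho_\omega)^2}{11\cdot5^{5/2}}\le\frac{(\ln\rho_\omega)^2}{100}. \qedhere
\]
\end{proof}

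\section{Arbitrary failures}
\label{sec.general}

For a general failure process, optimal schedules need not be periodic, and we have no formula for them. We therefore transform given strategies without using their structure. Let $\Pi$ be the set of profiles with $B\ge0$, that is, $\pI\ge(1-\omega)\pC$. It contains execution time, every profile with $\rho\ge1$, and I/O time if $R>0$.

\subsection{Skipping checkpoints}

Any strategy can be reduced to a bounded expected number of checkpoints per failure, while keeping most of its saved work.

\begin{lemma}
\label{lem.skip}
For every failure process, every strategy $S_1$ and every $\eta>0$, there is a strategy $S_0$, obtained by skipping some checkpoints of $S_1$, such that
\[
U(S_0)\ge\frac{1-e^{-\eta}}\eta\,U(S_1)
\qquad\text{and}\qquad
I(S_0)\le\Big(1+\frac1\eta\Big)\,C\;\Prob(X\ge R).
\]
\end{lemma}

\begin{proof}
Condition on $Z$ and on the schedule chosen by $S_1$. It suffices to prove both inequalities conditionally. Let $p_k=\Prob(X\ge t_k)$. If there is no checkpoint, or if $p_1=0$, we take no checkpoint. Otherwise, let $V=\{0,p_1,p_2,\ldots\}$. The sequence $(p_k)$ is nonincreasing, and it is finite or tends to $0$. Hence $V$ is closed, and each positive value is taken finitely often. We select the set $J$ of checkpoints to keep as follows.
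\begin{enumerate}
\item Draw $\xi$ uniformly in $[0,1)$, and let $v_\ell=p_1e^{-\eta(\ell+\xi)}$ for $\ell=0,1,\ldots$
\item If $v_\ell\in V$, let $\tilde v_\ell=v_\ell$. Otherwise, let $\tilde v_\ell$ be the nearest element of $V$ above or below $v_\ell$, drawn at random so that $\Ex[\tilde v_\ell\mid\xi]=v_\ell$.
\item For each $\ell$ with $\tilde v_\ell>0$, put in $J$ the last index $j$ such that $p_j=\tilde v_\ell$.
\end{enumerate}
The checkpoints in $J$ keep their dates, and the others are replaced by computation. Work then progresses at least as fast as before. The result is a valid schedule, in which checkpoint $j\in J$ saves at least $w_1+\dots+w_j$.

\emph{Saved work.} Fix $k$ with $p_k>0$, and let $v_\ell$ be the largest grid point that is at most $p_k$. Then $v_\ell=p_ke^{-\eta\xi'}$, where $\xi'$ is the fractional part of $\xi-\frac1\eta\ln\frac{p_1}{p_k}$, which is uniform in $[0,1)$. Since $p_k\in V$, we have $\tilde v_\ell\le p_k$. If $\tilde v_\ell>0$, the set $J$ thus contains an index $j\ge k$ with $p_j=\tilde v_\ell$. The probability that some kept checkpoint $j\ge k$ completes is therefore at least
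\[
\Ex[\tilde v_\ell]=p_k\,\Ex[e^{-\eta\xi'}]=p_k\,\frac{1-e^{-\eta}}\eta .
\]
Multiplying by $w_k$ and summing over $k$ gives the first inequality.

\emph{Checkpointing time.} The expected number of completed checkpoints is
\[
\Ex\Big[\sum_{j\in J}p_j\Big]\le\Ex\Big[\sum_\ell\tilde v_\ell\Big]=p_1\int_0^\infty e^{-\eta v}\,dv=\frac{p_1}\eta\le\frac{\Prob(X\ge R)}\eta .
\]
At most one checkpoint is interrupted, and only if $X\ge R$. Each checkpoint takes at most $C$, which gives the second inequality.
\end{proof}

\subsection{Mixing strategies}

To \emph{mix} two strategies, we draw one of them at random at the start of each epoch. Both $U$ and $I$ are linear under mixing.

\begin{lemma}
\label{lem.mix}
Let $\beta>0$, $0<g\le1$, $h\ge1$ and $K\ge1/g$ satisfy
\begin{equation}
\label{eq.mix}
h-1+K(1+g)\le2K\sqrt{gh}.
\end{equation}
Suppose that for every strategy $S_1$, some strategy $S_0$ has $U(S_0)\ge g\,U(S_1)$ and $I(S_0)\le(h-1)\beta$. Then the set of profiles such that $0\le B\beta\le\Ez$ has price at most $K$.
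\end{lemma}

\begin{proof}
For such a profile, the cost~\eqref{eq.cost} is the nonnegative combination
\[
(\Ez-B\beta)\,\frac1{U(S)}+B\,\frac{\beta+I(S)}{U(S)} .
\]
A strategy that is within some factor of optimal for both $1/U$ and $(\beta+I)/U$ is within the same factor for every such combination. Let $S_1$ and $S_2$ be within a factor $1+\varepsilon$ of optimal for $1/U$ and $(\beta+I)/U$, respectively. As $\varepsilon>0$ is arbitrary, it suffices to find $S$ that is within a factor $K$ of $S_1$ for the first objective, and of $S_2$ for the second.

Rescale $U$ and $I$ so that $U(S_1)=1$ and $\beta=1$. Let $u=U(S_2)$ and $\gamma=(1+I(S_2))/u\ge1/u$. We need
\[
K\,U(S)-1\ge0\qquad\text{and}\qquad K\,U(S)-\frac{1+I(S)}\gamma\ge0 .
\]
If $Ku\ge1$, take $S=S_2$. Otherwise, mix $S_0$ and $S_2$ with weights proportional to $1-Ku$ and $Kg-1$. Up to the normalizing factor, the first expression is at least
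\[
(1-Ku)(Kg-1)+(Kg-1)(Ku-1)=0,
\]
and the second is at least
\[
(1-Ku)(Kg-hu)+(Kg-1)(K-1)u=K(hu^2+g)-\big(h-1+K(1+g)\big)u .
\]
This is nonnegative by~\eqref{eq.mix}, since $hu^2+g\ge2u\sqrt{gh}$.
\end{proof}

\begin{theorem}
\label{th.general}
The following holds for every failure process.
\begin{enumerate}
\item[(i)] If $R>0$, the price of $\Pi$ is at most $1+\sqrt{C/R}$. If $R\ge C$, it is also at most $1.7$.
\item[(ii)] If $\omega=0$ and $R\ge0$, the price of execution time together with one profile such that $1<\rho<\infty$ is at most $(1+\sqrt\rho)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\beta=\theta$. Every profile of $\Pi$ satisfies $0\le B\theta\le\theta\,\pI\le\Ez$. Let $s=\sqrt{C/R}$. Since $\theta\ge R\,\Prob(X\ge R)>0$, Lemma~\ref{lem.skip} provides the hypothesis of Lemma~\ref{lem.mix} whenever
\[
g\le\frac{1-e^{-\eta}}\eta\qquad\text{and}\qquad h\ge1+s^2\Big(1+\frac1\eta\Big).
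\]
Choose $\eta=s/(1+s)$, $g=1-\eta/2$, $h=1+s+2s^2$ and $K=1+s$. Then $Kg=1+s/2\ge1$. The left-hand side of~\eqref{eq.mix} is $2+\frac52s+2s^2$, and after squaring,~\eqref{eq.mix} becomes
\[
4+10s+\tfrac{57}4s^2+10s^3+4s^4\ \le\ 4+10s+16s^2+14s^3+4s^4 ,
\]
which is true. If $s\le1$, we may instead choose $\eta=3/5$, $g=0.7519$, $h=11/3$ and $K=1.7$. The left-hand side of~\eqref{eq.mix} is then smaller than $5.645$, and the right-hand side is larger.

(ii) Here $B=(\rho-1)(\pS+\pC)$. Take $\beta=\Ez/B$, so that Lemma~\ref{lem.mix} covers both profiles. Every strategy satisfies
\[
I(S)\le\mu-\theta\le\frac{\Ez}{\pS+\pC}=(\rho-1)\beta .
\]
We can thus take $S_0=S_1$, $g=1$ and $h=\rho$. Then~\eqref{eq.mix} is an equality for $K=(1+\sqrt\rho)/2$.
\end{proof}

\subsection{Lower bounds}

The dependence on $C/R$ cannot be avoided, even with i.i.d.\ up-times and blocking checkpoints.

\begin{theorem}
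\label{th.lower}
Let $\omega=0$, and fix $C$, $R$ and $D$. The suprema below are over i.i.d.\ up-times.
\begin{enumerate}
\item[(i)] If $R>0$, the supremum of the price of $\Pi$ is at least $1+\frac15\sqrt{C/R}$.
\item[(ii)] For $\rho>1$, the supremum of the price of execution time together with the profile $(0,1,\rho,0)$ is at least
\[
\frac{1+\sqrt h}2,\qquad\text{where}\quad h=\frac{\rho(R+C)}{\rho R+C}.
\]
For $R=0$, it equals $(1+\sqrt\rho)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (ii). Let $\tau=1/(\sqrt h-1)$ and $0<\varepsilon<1$. An epoch is \emph{short}, with $X=R+C+\varepsilon C$, with probability $1-\varepsilon^2$. Otherwise it is \emph{long}, with $X=L=R+2C+\varepsilon C+\tau C/\varepsilon$. Then $\theta=R$ and $R+C\le\mu\le R+C+O(\varepsilon)$. The energy per epoch is $\mu+(\rho-1)(R+I(S))$. We use two reference schedules:
\begin{itemize}
\item the two chunks $\varepsilon C$ and $\tau C/\varepsilon$ give $U=\varepsilon C(1+\tau)$;
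\item the single chunk $L-R-C$ gives $U\ge\varepsilon C\tau$ and $I=\varepsilon^2C$, hence an energy per epoch of $\rho R+C+O(\varepsilon)$.
\end{itemize}
Consider any strategy, and let $\pi$ be the probability that it has a first chunk $w_1\le\varepsilon C$. A short epoch saves at most $\varepsilon C$, and only in that case. A long epoch saves at most $L-R-C$. Hence $U\le\varepsilon C(\pi+\tau+2\varepsilon)$. Also $I\ge\pi C$, so the energy per epoch is at least $(\rho R+C)(1+\pi(h-1))$. The sum of the time ratio and the energy ratio is therefore at least
\[
\frac{1+\tau}{\pi+\tau}+\frac{\tau\,(1+\pi(h-1))}{\pi+\tau}-O(\varepsilon)=1+\sqrt h-O(\varepsilon),
\]
uniformly in $\pi$. The equality uses $\tau(h-1)=1+\sqrt h$ and $1+2\tau=\tau(1+\sqrt h)$. One of the two ratios is at least half of this sum, and we let $\varepsilon\to0$. For $R=0$, we have $h=\rho$, which matches Theorem~\ref{th.general}(ii).

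For (i), let $s=\sqrt{C/R}$. Letting $\rho\to\infty$ in (ii) gives the bound $(1+\sqrt{1+s^2})/2$, which is at least $1+s/5$ when $s\ge1$. For $s<1$, take Exponential failures and let $\mu\to\infty$. The indices of execution time and I/O time tend to $0$ and $s^2$. By Lemma~\ref{lem.compromise}, the price of these two profiles tends to $K(0,z)$, where $z=x(s^2)$. Inequality~\eqref{eq.Q} shows that $z\ge s$. By~\eqref{eq.K0},
\[
K(0,z)=\frac{e^{\hat x}-1}{\hat x}\ge e^{\hat x/2}=\sqrt{\frac z{1-e^{-z}}}\ge\sqrt{1+\frac z2}\ge\sqrt{1+\frac s2}\ge1+\frac s5 . \qedhere
\]
\end{proof}

Unlike Theorem~\ref{th.universal}, Theorem~\ref{th.general}(i) does not extend to all profiles. Let $\omega=0$, and let $X-R$ equal $3C/2$ with probability $\varepsilon$, $4C$ with probability $\varepsilon^2/6$, and $C$ otherwise. The single chunk $C/2$ has $U\ge\varepsilon C/2$, and the chunks $(0,0,C)$ have CPU cost $1$. For any strategy, let $v=\Ex[w_1\mathbf 1_{\{w_1\le C/2\}}]$. Its CPU time per epoch is at least $v$, and $U\le\varepsilon v+\varepsilon^2C/2$. A ratio $K$ for both CPU time and execution time requires $v\le KU$ and $\varepsilon C/2\le KU$. This gives $K\ge1/(2\varepsilon)$.

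\section{Experiments}
\label{sec.experiments}

We evaluate the formulas of Section~\ref{sec.exp} on the first Exascale scenario of~\cite{aupy}, with Exponential failures. The parameters are $C=R=10$ min, $D=1$ min, $\omega=1/2$ and $\prof=(10,10,100,0)$, so that $\rho=5.5$ and $\rho_\omega=10.5$. The values in Table~\ref{tab.exp} come from Equations~\eqref{eq.F}, \eqref{eq.ratio} and~\eqref{eq.xhat}; no simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{r|cc|cc|cc|ccc}
 & \multicolumn{2}{c|}{\algoT} & \multicolumn{2}{c|}{\algoE} & \multicolumn{2}{c|}{\algoC} & \multicolumn{3}{c}{\algoU}\\
$\mu$ & chunk & energy & chunk & time & chunk & both & chunk & time & energy\\
\hline
300 & 51 & 22.7\% & 139 & 10.2\% & 94 & 3.4\% & 138 & 9.9\% & 0.0\%\\
120 & 31 & 22.2\% & 75 & 11.9\% & 52 & 3.7\% & 55 & 4.5\% & 2.8\%\\
30 & 14 & 10.9\% & 24 & 8.0\% & 19 & 2.3\% & 14 & 0.0\% & 12.1\%
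\end{tabular}
\caption{Excess over the optimal time and the optimal energy. The MTBF and the chunks are in minutes.}
\label{tab.exp}
\end{table}

For $\mu=300$ min, \algoT and \algoE reproduce the trade-off reported in~\cite{aupy}, with more than $20\%$ of energy against $10\%$ of time. Most of this loss is avoidable, since \algoC is within $3.4\%$ of both optima. By Theorem~\ref{th.known}, it stays within $5.6\%$ for every MTBF.

The failure law matters. With blocking checkpoints, $R=C$ and $\rho=5.5$, Theorem~\ref{th.known} bounds the loss by $3\%$ for Exponential failures, whereas Theorem~\ref{th.lower} gives laws for which every strategy loses $15\%$ on one of the two objectives.

\section{Conclusion}
\label{sec.conclusion}

When a recovery lasts at least as long as a checkpoint, the conflict between time and energy is bounded by an absolute constant, however expensive I/O becomes. For Exponential failures, this constant is exactly $1.2688\ldots$, and it is achieved by a period that ignores the power parameters. For an arbitrary known failure process, and powers such that checkpointing draws at least as much as computing, it is at most $1.7$. The recovery is essential to these bounds: without it, the worst case for blocking checkpoints is $(1+\sqrt\rho)/2$.

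We have determined the worst case over all failure processes only up to a constant factor in the term $\sqrt{C/R}$. For $R=C$, it lies between $1.2688\ldots$ and $1.7$, and its exact value remains open.

\end{document}
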